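\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Property}
\newtheorem{rem}{Remark}
\newtheorem{dfn}{Definition}
\newcommand{\bS}{\mathbf S}
\newcommand{\by}{\mathbf y}
\newcommand{\bu}{\mathbf u}
\newcommand{\eh}{\widehat{\mathbf e}}
\newcommand{\et}{\widetilde{\mathbf e}}
\newcommand{\eb}{\overline{\mathbf e}}
\newcommand{\TM}{\mathrm{TM}}
\newcommand{\TO}{\mathrm{TO}}
\newcommand{\M}{\mathcal M}

\title{The optimality of the second topological $\varepsilon$--algorithm
for accelerating classes of totally monotonic sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The acceleration theorem of Brezinski and Redivo--Zaglia for totally
monotonic sequences of vectors excludes logarithmic convergence. We replace
this restriction by a necessary and sufficient condition. The linear
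functional used by the algorithms is assumed to be strictly positive, since
they can diverge otherwise. Given a totally monotonic sequence $(r_n)$ of
positive numbers tending to zero, consider the class of totally monotonic
sequences whose errors are of the exact order of $r_n$. We prove that, along
any path of the $\varepsilon$--array, the second topological
$\varepsilon$--algorithm accelerates this class as soon as some
transformation using the same terms does. On the diagonals, this happens if
and only if $r_{n^2}/r_n\to0$. We also obtain sharp convergence factors for
linearly convergent totally monotonic sequences and for totally oscillating
ones, and the exact worst--case errors, in the whole array, for totally
monotonic sequences with errors ${\cal O}(n^{-\alpha})$. Counterexamples
show which assertions of the earlier theorem have to be abandoned.
\end{abstract}

\section{Presentation}

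Let $(\bS_n)$ converge to $\bS$ in a real normed space $E$, and let $\by$ be
a continuous linear functional on $E$. The two {\it topological Shanks
transformations} of Brezinski \cite{etopo} estimate $\bS$ from
$\bS_n,\ldots,\bS_{n+2k}$, with coefficients taken from the scalar Shanks
transformation of $(\langle\by,\bS_n\rangle)$. Brezinski and Redivo--Zaglia
\cite{brz} implemented them by the {\it simplified topological
$\varepsilon$--algorithms} {\sc stea1} and {\sc stea2}. Their Theorem 3 (we
use the numbering of the arXiv version) concerns totally monotonic sequences
of vectors or matrices. It asserts componentwise inequalities, the
convergence of the columns and diagonals, and their acceleration when
$$\rho=\lim_{n\to\infty}
\langle\by,\bS_{n+1}-\bS\rangle/\langle\by,\bS_n-\bS\rangle\neq1 .$$
Their Theorem 4 is the analogue for totally oscillating sequences.

The scalar versions of these statements are due to Wynn \cite{pwconv} and
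Brezinski \cite{cb78}. For sequences with asymptotic expansions of
exponential type, the columns were analyzed in \cite{sfs,sidi}; see
\cite{jb} for a recent survey. For $\rho=1$, Delahaye and Germain--Bonne
\cite{dgb} proved that no transformation accelerates all logarithmic
sequences, and Wynn \cite{pwconv} showed that the columns already fail for
errors with an expansion in powers of $1/n$. On the other hand, the scalar
diagonals solve the same extremal problem as the conjugate gradient method,
which is known to turn an order $k^{-\alpha}$ into the optimal order
$k^{-2\alpha}$ (Nemirovskii and Polyak, Brakhage; see \cite{hanke,vy}). We
know of no earlier characterization of the speeds of convergence for which
totally monotonic sequences can be accelerated, even for $E=\mathbb R$.

\vskip 2mm

The transformations are recalled in Section \ref{s2}. In Section \ref{s3},
we compare their errors with the scalar error under a positivity assumption
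on $\by$. This assumption is absent from \cite{brz}, but we show that, in
$\mathbb R^d$, convergence can fail for every nonzero $\by$ that violates it.
We also show that the componentwise inequalities of \cite{brz} are false in
general.

Section \ref{s4} begins with the sharp rates in the cases considered in
\cite{brz}. It then gives our main result, Theorem \ref{main}, which needs
no assumption on $\rho$: {\it along any path of the array, {\sc stea2}
accelerates the totally monotonic sequences with a prescribed order of error
if and only if some transformation using the same terms does}. An explicit
criterion is obtained for the paths satisfying a growth condition, among
which are all the diagonals. Exact worst--case orders under a power bound on
the error are the subject of Section \ref{s5}.

\vskip 2mm

Bold letters are reserved for elements of $E$ and of its dual. We always
write
$$m=n+2k,$$
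and $C$, $c$ are positive constants which may change from line to line.

\section{The topological Shanks transformations}\label{s2}

Set $S_n=\langle\by,\bS_n\rangle$ and $S=\langle\by,\bS\rangle$. Given $n$
and $k$, let $P(x)=a_0+\cdots+a_kx^k$, where
\begin{equation}\label{sys}
\sum_{j=0}^k a_j=1,\qquad \sum_{j=0}^k a_j\Delta S_{n+i+j}=0,
\quad i=0,\ldots,k-1 .
\end{equation}
The scalar Shanks transformation is $e_k(S_n)=\sum_j a_jS_{n+j}$. In $E$, we
consider
$$\eh_k(\bS_n)=\sum_{j=0}^k a_j\bS_{n+j},\quad
\et_k(\bS_n)=\sum_{j=0}^k a_j\bS_{n+k+j},\quad
\eb_k(\bS_n)=\sum_{i,j=0}^k a_ia_j\bS_{n+i+j}.$$
The first two are the topological Shanks transformations. They are the
elements $\widehat{\boldsymbol\varepsilon}_{2k}^{(n)}$ and
$\widetilde{\boldsymbol\varepsilon}_{2k}^{(n)}$ delivered by {\sc stea1} and
{\sc stea2} when no division by zero occurs \cite{brz}. The third one will
be called the {\it squared transformation}. The idea of replacing $P$ by
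$P^2$ is that of Sonneveld's {\sc cgs} method \cite{son}, and sequence
transformations leading to this method were given by Brezinski and Sadok
\cite{bs}.

Multiplying $\by$ by a nonzero number changes none of the three
transformations, so we take $\|\by\|=1$.

\begin{dfn}
A {\em path} is an infinite sequence of pairs $(n,k)$, with $n\ge0$ and
$k\ge1$, along which $m\to\infty$. A {\em method} assigns to each point of
the path an arbitrary map $F_{n,k}:E^{2k+1}\to E$. It {\em accelerates}
$(\bS_n)$ if, along the path,
$$\|F_{n,k}(\bS_n,\ldots,\bS_m)-\bS\|=o(\|\bS_m-\bS\|),$$
and it accelerates a class of sequences if it accelerates each of them.
\end{dfn}

Columns ($k$ fixed) and diagonals ($n$ fixed) are paths, and for them this
is the notion of acceleration used in \cite{brz}.

\section{Totally monotonic and totally oscillating sequences}\label{s3}

A real sequence $(u_n)$ is totally monotonic if $(-1)^j\Delta^ju_n\ge0$ for
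all $j,n\ge0$. By Hausdorff's theorem, this means that it is the sequence of
moments of a finite positive measure on $[0,1]$, which is unique.

\begin{dfn}
We write $(\bS_n)\in\TM(\by)$ if $\bS_n\to\bS$ and, for some constant
$\kappa$,
\begin{equation}\label{tm}
\|\Delta^j(\bS_n-\bS)\|\le\kappa\,(-1)^j\Delta^j(S_n-S),\qquad j,n\ge0 .
\end{equation}
We write $(\bS_n)\in\TO(\by)$ if $\bS_n\to\bS$ and
$((-1)^n(\bS_n-\bS))\in\TM(\by)$.
\end{dfn}

Condition (\ref{tm}) holds whenever all the $(-1)^j\Delta^j(\bS_n-\bS)$ lie
in a cone on which $\|\bu\|\le\kappa\langle\by,\bu\rangle$. This is what we
mean by strict positivity of $\by$. Thus, up to the sign of $\by$, the
definition covers the sequences of Theorems 3 and 4 of \cite{brz} when all
the entries of $\by$ are positive. It also covers the cone of positive
semidefinite matrices with the trace, and that of nonnegative functions in
$L^1$ with the integral.

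For such a sequence, put $r_n=|S_n-S|$. Then
$r_n\le\|\bS_n-\bS\|\le\kappa r_n$ and
$$S_n-S=\int x^n\,d\nu,\qquad r_n=\int|x|^n\,d\nu ,$$
where $\nu$ is a positive measure on $[0,1)$ in the case $\TM(\by)$, and on
$(-1,0]$ in the case $\TO(\by)$. We leave aside the trivial case $r_1=0$.
By the Cauchy--Schwarz inequality, $r_{n+1}/r_n$ is nondecreasing. From now
on, $\rho\in(0,1]$ denotes its limit, which is the maximum of $|x|$ on the
support of $\nu$.

\begin{prop}\label{p1}
For every polynomial $f=\sum c_ix^i$, we have
$\|\sum c_i(\bS_i-\bS)\|\le\kappa\int|f|\,d\nu$.
\end{prop}
\begin{proof}
Changing $x$ into $-x$ reduces the case $\TO(\by)$ to $\TM(\by)$. Let
$\mathbf z$ be a functional of norm at most $1$. By (\ref{tm}), the
sequences $\kappa r_n\pm\langle\mathbf z,\bS_n-\bS\rangle$ are totally
monotonic. Their measures $\nu_\pm$ satisfy $\nu_++\nu_-=2\kappa\nu$, by
uniqueness. Hence
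$$\Big|\Big\langle\mathbf z,\sum c_i(\bS_i-\bS)\Big\rangle\Big|
=\frac12\Big|\int f\,d(\nu_+-\nu_-)\Big|\le\kappa\int|f|\,d\nu ,$$
and we take the supremum over $\mathbf z$.
\end{proof}

The next property is the classical link between Shanks transformation and
Christoffel functions. Set
$$\lambda_k^{(n)}=\lambda_k^{(n)}(\nu)
=\min\Big\{\int|x|^nQ^2\,d\nu:\ \deg Q\le k,\ Q(1)=1\Big\}.$$

\begin{prop}\label{p2}
The solutions $P$ of (\ref{sys}) are the minimizers of this problem. The
three transformed elements do not depend on the solution chosen. Their
images by $\by$ are all equal to $e_k(S_n)$, and
$|e_k(S_n)-S|=\lambda_k^{(n)}\le r_m$.
\end{prop}
\begin{proof}
The system says that $P(1)=1$ and $\int x^nPR\,d\nu=0$ whenever
$\deg R\le k$ and $R(1)=0$. As $x^n$ keeps its sign on the support of $\nu$,
these are the normal equations of the least squares problem. Two minimizers
agree $|x|^nd\nu$--almost everywhere, so the second assertion follows from
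Property \ref{p1}. The choices $R=P-1$ and $R=P-x^k$ give
$\int x^nP\,d\nu=\int x^nP^2d\nu=\int x^{n+k}P\,d\nu$. Finally, $Q=x^k$
gives $\lambda_k^{(n)}\le r_m$.
\end{proof}

\begin{theorem}\label{comp}
If $(\bS_n)$ belongs to $\TM(\by)$ or $\TO(\by)$, then, for all $n$ and $k$,
\begin{align*}
\lambda_k^{(n)}&\le\|\eh_k(\bS_n)-\bS\|\le\kappa\,(r_n\lambda_k^{(n)})^{1/2},\\
\lambda_k^{(n)}&\le\|\et_k(\bS_n)-\bS\|\le\kappa\,(r_m\lambda_k^{(n)})^{1/2},\\
\lambda_k^{(n)}&\le\|\eb_k(\bS_n)-\bS\|\le\kappa\,\lambda_k^{(n)} .
\end{align*}
The three transformations converge to $\bS$ along every path. Each of $\et$
and $\eb$ accelerates $(\bS_n)$ along a path if and only if
$\lambda_k^{(n)}=o(r_m)$ along it.
\end{theorem}
\begin{proof}
The lower bounds follow from Property \ref{p2} and $\|\by\|=1$. For the
upper bounds, apply Property \ref{p1} to $x^nP$, $x^{n+k}P$ and $x^nP^2$,
and use the Cauchy--Schwarz inequality for $|x|^nd\nu$ in the first two
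cases. The rest follows from $\lambda_k^{(n)}\le r_m\to0$ and
$r_m\le\|\bS_m-\bS\|\le\kappa r_m$.
\end{proof}

\begin{rem}
The assumption on $\by$ cannot be relaxed in $\mathbb R^d$. Suppose that
$\by\ne\mathbf 0$ and that its entries are neither all positive nor all
negative. After a possible change of sign of $\by$, there are nonzero
vectors $\bu,\mathbf v\ge\mathbf 0$ with $\langle\by,\bu\rangle=0$ and
$\langle\by,\mathbf v\rangle=1$. The sequence
$$\bS_n=2^{-n}\bu+\Big(\int_{9/10}^1x^ndx\Big)\mathbf v$$
satisfies the assumptions made for convergence in Theorem 3 of
{\em\cite{brz}}. But $P$ has $k$ zeros in $(9/10,1)$, so that
$|P(1/2)|\ge4^k$, and every diagonal of the three transformations is
unbounded.
\end{rem}

\begin{rem}
The componentwise inequalities of that theorem fail even for a positive
$\by$. For $\bS_n=(2^{-n},4^{-n})$ and $\by=(1,1)$, with $n=0$ and $k=1$,
we find $P=(20x-7)/13$. Thus $\eh_1(\bS_0)=(3,-2)/13$ and
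$\et_1(\bS_0)=(3,-1)/26$ are not nonnegative.
\end{rem}

In the examples below, $\mathbb R^2$ carries the $\ell^1$ norm and
$\by=(1,1)$, so that $\kappa=1$ for componentwise totally monotonic
sequences.

\section{Convergence and acceleration}\label{s4}

\subsection{Linear convergence and oscillating sequences}

In this subsection, upper signs refer to $\TM(\by)$ and lower signs to
$\TO(\by)$. We set $q=\rho/w^2$, where $w=1+\sqrt{1\mp\rho}$.

\begin{theorem}\label{lin}
Let $(\bS_n)\in\TM(\by)$ with $\rho<1$, or let $(\bS_n)\in\TO(\by)$.
\begin{enumerate}
\item[(i)] The transformations $\et$ and $\eb$ accelerate $(\bS_n)$ along
every path, and $\eh$ accelerates it along every column.
\item[(ii)] The errors of $\eh_k(\bS_n)$, $\et_k(\bS_n)$ and $\eb_k(\bS_n)$
are respectively at most
$$2\kappa r_nq^k,\qquad 2\kappa r_n(\rho q)^k,\qquad 4\kappa r_nq^{2k}.$$
\item[(iii)] For each such $\rho$, there is a componentwise totally monotonic
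(respectively oscillating) sequence in $\mathbb R^2$ for which, with $n=0$,
the upper limits of the $k$th roots of these errors are $q$, $\rho q$ and
$q^2$.
\item[(iv)] The diagonals of $\eh$ accelerate all the sequences having a
given $\rho$, in every space $E$, if and only if $q<\rho^2$. This means
$\rho>\rho_*$, where $\rho_*\approx0.2956$ in the monotonic case and
$\rho_*\approx0.2253$ in the oscillating one.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The choice $Q=x^{k-1}(x\mp\rho)/(1\mp\rho)$ gives
$$\lambda_k^{(n)}\le(r_m-2\rho r_{m-1}+\rho^2r_{m-2})/(1\mp\rho)^2=o(r_m).$$
We apply Theorem \ref{comp}, noting that $r_n={\cal O}(r_m)$ along a column.

(ii) Let $Q$ be the Chebyshev polynomial of degree $k$ of the interval with
endpoints $0$ and $\pm\rho$, normalized by $Q(1)=1$. Its maximum modulus on
this interval is $2/(q^k+q^{-k})$. Thus $\lambda_k^{(n)}\le4q^{2k}r_n$.
Since $r_m\le\rho^{2k}r_n$, Theorem \ref{comp} gives the bounds.

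(iii) Let $x(\theta)=\pm\rho\cos^2(\theta/2)$ for $0\le\theta\le\pi$, and
let $\nu$ be the image of $d\theta/(1-x(\theta))$. For $n=0$, $P$ is the
preceding Chebyshev polynomial, so
$|P(x(\theta))|=2|\cos k\theta|/(q^k+q^{-k})$. It follows that
$$\lambda_k^{(0)}\ge cq^{2k},\quad\int|P|\,d\nu\ge cq^k,\quad
\int|x^kP|\,d\nu\ge\frac{c(\rho q)^k}{k},\quad
r_{2k}\le\frac{C\rho^{2k}}{\sqrt k},$$
the third bound being obtained from $0\le\theta\le1/k$. Therefore the two
sequences of functionals on $L^\infty(\nu)$
$$g\longmapsto\sqrt k\,q^{-k}\int Pg\,d\nu,\qquad
g\longmapsto k^2(\rho q)^{-k}\int x^kPg\,d\nu$$
have unbounded norms. By the Banach--Steinhaus theorem, each is unbounded at
all the points of a residual set. So both are unbounded at some $g$ with
$|g|\le1$. Take $\bS_i=\frac12\int x^i(1+g,1-g)\,d\nu$. Then
$\bS=\mathbf 0$, $\|\eh_k(\bS_0)\|\ge|\int Pg\,d\nu|$,
$\|\et_k(\bS_0)\|\ge|\int x^kPg\,d\nu|$ and
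$\|\eb_k(\bS_0)\|=\lambda_k^{(0)}$. With (ii), this proves (iii).

(iv) If $q<\rho^2$, acceleration follows from (ii), since
$r_{n+2k}^{1/k}\to\rho^2$. If $q\ge\rho^2$, the ratio
$\|\eh_k(\bS_0)\|/r_{2k}$ is unbounded in the example above. Finally,
$\rho=\pm w(2-w)$, so $q<\rho^2$ reads $\pm w^3(2-w)>1$. Thus
$\rho_*=w_*^{-2}$, where $w_*$ is the positive root of $w^3=w^2+w+1$ in the
monotonic case, and of $w^4=2w^3+1$ in the oscillating one.
\end{proof}

\subsection{Arbitrary totally monotonic sequences}

Only $\TM(\by)$ remains to be studied. Its sequences will be sorted
according to the order of their errors.

\begin{dfn}
Let $r=(r_i)$ be a totally monotonic sequence of positive numbers tending
to $0$. The class $\M(r)$ consists of the sequences of $\TM(\by)$ such that
$cr_i\le\|\bS_i-\bS\|\le Cr_i$ for all $i$, with constants depending on the
sequence.
\end{dfn}

We need three properties. The first one bounds the scalar error by means of
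Jackson's kernels, used here in the variable $(1-x)/x$.

\begin{prop}\label{up}
Let $\nu$ be a positive measure on $[0,1)$ with moments $r_i$. For all
integers $n\ge0$, $k\ge1$, $p\ge1$, and every $L\ge1$,
$$\lambda_k^{(n)}\le
\int x^m\min\Big\{1,\frac{32p^2L}{km(1-x)}\Big\}^{2p}d\nu
+\Big(\frac2{1+L}\Big)^kr_{\lfloor m/2\rfloor}.$$
\end{prop}
\begin{proof}
Let $j=\lfloor k/(4p)\rfloor+1$. The formula
$G(\sin^2\theta)=(\sin j\theta/(j\sin\theta))^{2p}$ defines a polynomial $G$
of degree $p(j-1)\le k/4$, with $G(0)=1$ and
$0\le G(s)\le\min\{1,1/(j^2s)\}^p$ on $[0,1]$. By Chebyshev's inequality,
$|G(s)|\le(4s)^{k/4}$ for $s\ge1$. Set
$$M=\lceil m/2\rceil\ge k,\quad\tau=Lk/M,\quad v=(1-x)/x,\quad
Q(x)=x^kG(v/\tau).$$
Then $Q$ is a polynomial of degree at most $k$, with $Q(1)=1$, $Q(0)=0$, and
$x^nQ^2=x^mG(v/\tau)^2$.

The region $v\le\tau$ contributes at most the integral of the statement,
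because $v\ge1-x$ and $\tau/j^2\le32p^2L/(km)$. For $v\ge\tau$, we have
$v(M-k/2)\ge k/2$, so $v^{k/2}(1+v)^{-M}$ is nonincreasing there. Hence
$$x^MG(v/\tau)^2\le(4v/\tau)^{k/2}(1+v)^{-M}\le2^k(1+Lk/M)^{-M}
\le2^k(1+L)^{-k},$$
by Bernoulli's inequality. Multiplying by $x^{m-M}$ and integrating gives
the second term.
\end{proof}

For the lower bounds, we use Newman's inequality \cite{new}: if $J$ is a
finite set of nonnegative integers with sum $\Lambda$, and if $f$ is a real
linear combination of the $x^i$, $i\in J$, then
$\max_{[0,1]}|xf'(x)|\le11\Lambda\max_{[0,1]}|f|$.

\begin{prop}\label{rep}
For every $h>0$, there is a signed measure $\sigma$ on $[0,e^{-h}]$,
consisting of at most $\#J$ atoms and of total variation at most
$e^{11\Lambda h}$, such that $\int x^id\sigma=1$ for all $i\in J$.
\end{prop}
\begin{proof}
By scaling, Newman's inequality also holds on $[0,e^{-h}]$. The operator
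$\mathcal D=x\,d/dx$ maps the span of the $x^i$, $i\in J$, into itself, and
$f(e^hx)=(e^{h\mathcal D}f)(x)$. So
$|f(1)|\le e^{11\Lambda h}\max_{[0,e^{-h}]}|f|$ on this span. By separation,
$e^{-11\Lambda h}(1,\ldots,1)$ belongs to the convex hull of the compact set
$\{\pm(x^i)_{i\in J}:0\le x\le e^{-h}\}$. This gives a measure with finitely
many atoms. If there are more than $\#J$ of them, their vectors are linearly
dependent. Moving the weights along this dependence, in a direction which
does not increase the total variation, removes one atom, and we repeat the
operation.
\end{proof}

The third property builds a sequence which defeats a given method. Its
principle, which is to alter the limit repeatedly without altering the terms
already read, is the remanence argument of Delahaye and Germain--Bonne
\cite{dgb80,dgb}. Here total monotonicity and the order of the error must be
preserved as well.

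\begin{prop}\label{adv}
Let $\nu$ be the measure of $r$, and fix a path. Assume that there are
$\delta,D>0$ with the following property. For every $b\in(0,1)$, every
integer $l\ge0$ and every $\eta>0$, there are infinitely many points $(n,k)$
of the path for which some $b'\in(b,1)$ and some signed measure $\sigma$ on
$[0,1)$ satisfy
\begin{align}
&\int x^id\sigma=\delta r_m&&\mbox{for }0\le i\le l
\mbox{ and for }n\le i\le m,\label{a1}\\
&\int x^id|\sigma|\le D\int_{(b,b']}x^id\nu+\eta r_i&&\mbox{for all }i\ge0 .
\label{a2}
\end{align}
Then no method accelerates $\M(r)$ along this path.
\end{prop}
\begin{proof}
Start from $b_0=1/2$ and $m_0=0$. For $j=1,2,\ldots$, use the assumption
with $b=b_{j-1}$, $l=m_{j-1}$ and $\eta=2^{-j}$, at a point $(n_j,k_j)$ so
far along the path that $r_{m_j}\le r_{m_{j-1}}/4$. It provides $b_j=b'$ and
$\sigma_j$. For signs $\omega_j=\pm1$, consider the positive measure
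$$\nu_\omega=\nu+\sum_{j\ge1}(|\sigma_j|+\omega_j\sigma_j).$$
The intervals $(b_{j-1},b_j]$ are disjoint, so its $i$th moment lies between
$r_i$ and $(2D+3)r_i$. Fix $\bu\in E$ with $\langle\by,\bu\rangle=1$. The
sequence $\bS_i=\bu\int(x^i-1)\,d\nu_\omega$ belongs to $\M(r)$, and
$$S=s_0-\delta\sum_{j\ge1}\omega_jr_{m_j},$$
where $s_0$ is independent of the signs.

If $n_j\le i\le m_j$ and $t\ge j$, then $\int(x^i-1)\,d\sigma_t=0$ by
(\ref{a1}). So, for a given method, the number
$$T_j=\langle\by,F_{n_j,k_j}(\bS_{n_j},\ldots,\bS_{m_j})\rangle-s_0
+\delta\sum_{t<j}\omega_tr_{m_t}$$
depends only on $\omega_1,\ldots,\omega_{j-1}$. Choose the signs
successively so that $\omega_jT_j\ge0$. The error of the method at
$(n_j,k_j)$ is then at least
$$\Big|T_j+\delta\sum_{t\ge j}\omega_tr_{m_t}\Big|
\ge\delta r_{m_j}-\delta\sum_{t>j}r_{m_t}\ge\frac23\,\delta r_{m_j},$$
and this sequence is not accelerated.
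\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $r$ be a totally monotonic sequence of positive numbers tending to $0$.
Along an arbitrary path, consider the following statements.
\begin{enumerate}
\item[(a)] The second topological Shanks transformation accelerates $\M(r)$.
\item[(b)] Some method accelerates $\M(r)$.
\item[(c)] $r_{(k+1)m}/r_m\to0$.
\end{enumerate}
Then (a) and (b) are equivalent, and they imply (c). All three are
equivalent if there is a constant $B$ such that, along the path,
\begin{equation}\label{gr}
r_{\lfloor m/2\rfloor}\le e^{Bk}r_m .
\end{equation}
The same holds for the squared transformation.
\end{theorem}

Since $r_{\lfloor m/2\rfloor}/r_m\le(r_0/r_1)^m$, condition (\ref{gr}) holds
for every $r$ when $n={\cal O}(k)$. It holds for every path when
$r_i={\cal O}(r_{2i})$. The method in (b) is allowed to depend on $r$.

\begin{proof}
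The last assertion follows from Theorem \ref{comp}, and (a) obviously
implies (b).

\vskip 1mm
{\it Step 1: (c) and (\ref{gr}) imply (a).}
Take a sequence of $\M(r)$. Both conditions remain true, with another $B$,
for its errors $|S_i-S|$, so we may assume that these are the $r_i$. As
$r_{i+1}/r_i$ is nondecreasing,
$$r_{(k+1)m}/r_m\ge(r_m/r_{\lfloor m/2\rfloor})^{2k}\ge e^{-2Bk^2},$$
and (c) forces $k\to\infty$. Apply Property \ref{up} with $p=1$ and
$1+L=4e^B$. Let $A>0$. If $km\ge2A$ and $1-x\le A/(km)$, then
$x^{km}\ge e^{-2A}$. Splitting the integral at $1-x=A/(km)$, we obtain
$$\frac{\lambda_k^{(n)}}{r_m}\le e^{2A}\,\frac{r_{(k+1)m}}{r_m}
+\Big(\frac{32L}A\Big)^2+2^{-k}.$$
Since $A$ is arbitrary, $\lambda_k^{(n)}=o(r_m)$, and Theorem \ref{comp}
gives (a).

\vskip 1mm
{\it Step 2: (b) implies (c).}
Let $\nu$ be the measure of $r$. Suppose that $r_{(k+1)m}\ge3\delta r_m$ at
infinitely many points of the path, with $\delta>0$. Choose $A$ with
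$e^{-A}\le\delta$, and set $h=A/(km)$. At these points,
$$3\delta r_m\le r_{(k+1)m}\le\nu((e^{-h},1))+e^{-A}r_m ,$$
so $\nu((e^{-h},b'])\ge\delta r_m$ for some $b'<1$. Given $b$ and $l$, we
have $e^{-h}>b$ and $l^2\le m$ far enough along the path. The set
$J=\{0,\ldots,l\}\cup\{n,\ldots,m\}$ then has a sum $\Lambda\le4km$. Let
$\sigma$ be $\delta r_m$ times the measure of Property \ref{rep}. It
satisfies (\ref{a1}), and
$$\int x^id|\sigma|\le e^{44A}\delta r_me^{-hi}
\le e^{44A}\int_{(e^{-h},b']}x^id\nu .$$
By Property \ref{adv}, (b) is false.

\vskip 1mm
{\it Step 3: (b) implies (a).}
Suppose that (a) is false. We replace $r$ by the scalar errors of a sequence
which is not accelerated; this does not change $\M(r)$. It suffices to
disprove (b) on a subpath. By Theorem \ref{comp}, we may therefore assume
that $\lambda_k^{(n)}(\nu)\ge cr_m$ on the whole path, and that either
$n={\cal O}(k)$ or $k=o(n)$. In the first case, (\ref{gr}) holds, so (c) is
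false by Step 1, and (b) is false by Step 2.

Now let $k=o(n)$. By Theorem \ref{lin}, $\rho=1$. Hence $\nu([t,1))>0$ for
all $t\in(0,1)$, and
\begin{equation}\label{geo}
\nu([t,1))\,t^i\le r_i,\qquad i\ge0 .
\end{equation}
For each $j\ge2$, add to $\nu$ the Lebesgue measure of $[0,1-1/j]$
multiplied by $2^{-j}\nu([1-1/j,1))$. By (\ref{geo}), the moments are at
most doubled, while $\lambda_k^{(n)}$ does not decrease. So we may assume
that $\nu$ dominates a positive multiple of the Lebesgue measure on each
$[0,t]$, $t<1$, and that $\lambda_k^{(n)}(\nu)\ge3\delta r_m$ for some
$\delta>0$.

We verify the assumption of Property \ref{adv} with $D=2$. Let $b,l,\eta$ be
given. Choose $C_l$ such that
$\sum_{i\le l}|c_i|\le C_l\max_{[0,1/4]}|\sum_{i\le l}c_ix^i|$ for all
coefficients $c_i$. Increasing $b$ only strengthens (\ref{a2}), so we may
assume that
\begin{equation}\label{small}
2C_l\,\nu((b,1))\le\eta\,\nu([1/2,1)).
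\end{equation}

We first localize $\nu$. Fix $b<b_1<b_2<1$. An expansion in the Legendre
polynomials of $[b_1,b_2]$ shows that
$\max_{[0,1]}Q^2\le C^k\int_{b_1}^{b_2}Q^2dx$ for $\deg Q\le k$, with $C$
independent of $k\ge1$. Hence
$$\int_{[0,b]}x^nQ^2d\nu\le C^k(b/b_1)^n\int_{(b,1)}x^nQ^2d\nu .$$
The factor tends to $0$, because $k=o(n)$. Far enough along the path, we
thus have $\lambda_k^{(n)}(\nu|_{(b,1)})\ge2\delta r_m$. For fixed $(n,k)$,
this minimum depends continuously on a positive definite Gram matrix. So,
for some $b'\in(b,1)$, the measure $\mu=\nu|_{(b,b']}$ satisfies
$\lambda:=\lambda_k^{(n)}(\mu)\ge\delta r_m$.

Next, let $P$ be the minimizer for $\mu$. It is the orthogonal polynomial of
degree $k$ for $(1-x)x^nd\mu$. Let $\gamma$ be the positive measure on its
zeros such that $(1-x)x^nd\gamma$ is the $k$--point Gaussian rule for
$(1-x)x^nd\mu$, and set $\sigma_0=\mu-\gamma$. For $n\le i\le m$, the
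polynomial $x^i-x^nP^2$ is $(1-x)x^n$ times a polynomial of degree less than
$2k$. Therefore
$$\int x^id\sigma_0=\int x^nP^2d\sigma_0=\lambda,\qquad n\le i\le m .$$
For every $i\ge0$, the function $x^{i-n}/(1-x)=\sum_{t\ge i-n}x^t$ has a
nonnegative derivative of order $2k$ on $[b,b']$. The error formula of
Gaussian quadrature gives $\int x^id\gamma\le\int x^id\mu$, whence
$\int x^id|\sigma_0|\le2\int x^id\mu$. Moreover, $\lambda$ and
$\int x^id\sigma_0$ both lie in $[0,\nu((b,1))]$, so their difference
$d_i=\lambda-\int x^id\sigma_0$ satisfies $|d_i|\le\nu((b,1))$.

It remains to correct the moments of order $i\le l$. Assume that $n>l$, and
let $f=\sum_{i\le l}c_ix^i+f_1$, where $f_1$ is a combination of
$x^n,\ldots,x^m$. Write $\|f\|=\max_{[0,1/2]}|f|$. By Chebyshev's inequality
applied to $f_1/x^n$,
$$\max_{[0,1/4]}|f_1|\le C^k(3/4)^n\max_{[1/3,1/2]}|f_1|
\le C^k(3/4)^n\Big(\|f\|+\sum_{i\le l}|c_i|\Big).$$
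As $C^k(3/4)^n\to0$, the definition of $C_l$ shows that, far enough along
the path, $\sum|c_i|\le2C_l\|f\|$ for all such $f$. By the Hahn--Banach and
Riesz theorems, the functional $f\mapsto\sum_{i\le l}c_id_i$ is represented
by a signed measure $\sigma_1$ on $[0,1/2]$, of total variation at most
$2C_l\nu((b,1))$. By (\ref{geo}) and (\ref{small}),
$\int x^id|\sigma_1|\le\eta r_i$ for all $i$. Thus
$\sigma=(\delta r_m/\lambda)(\sigma_0+\sigma_1)$ satisfies (\ref{a1}) and
(\ref{a2}), and (b) is false.
\end{proof}

\begin{cor}\label{diag}
If $r_{i^2}/r_i\to0$ as $i\to\infty$, every diagonal of $\et$ and of $\eb$
accelerates $\M(r)$. Otherwise, no method accelerates $\M(r)$ along any
diagonal.
\end{cor}
\begin{proof}
Since $m\le(k+1)m\le m^2$ and $(\log r_i)$ is decreasing and convex,
$$r_{m^2}/r_m\le r_{(k+1)m}/r_m\le(r_{m^2}/r_m)^{k/(m-1)}.$$
On a diagonal, $k/(m-1)\to1/2$. So (c) means that $r_{m^2}/r_m\to0$ when $m$
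has the parity of $n$. The other parity follows from
$r_{(m+1)^2}/r_{m+1}\le(r_0/r_1)\,r_{m^2}/r_m$.
\end{proof}

\begin{rem}
The following totally monotonic sequences have $\rho=1$, and so lie outside
the acceleration theorem of {\em\cite{brz}}. They satisfy (\ref{gr}) on
every path.
\begin{itemize}
\item For $r_i=(i+1)^{-\alpha}$, $\alpha>0$, the class is accelerated
exactly along the paths on which $k\to\infty$.
\item For $r_i=\exp(-(\log(i+1))^\beta)$, $0<\beta<1$, it is accelerated
exactly along the paths on which $\log(k+1)/(\log m)^{1-\beta}\to\infty$.
\item For $r_i=1/(1+\log(i+1))$, no method accelerates it along any path.
\end{itemize}
\end{rem}

By Theorem \ref{lin}(iv), Theorem \ref{main} does not hold for the first
transformation.

\section{The worst--case errors}\label{s5}

Theorem \ref{main} tells when there is a gain. We now measure this gain when
the errors are bounded by a power of the index. For $n=0$ and $E=\mathbb R$,
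the order $k^{-2\alpha}$ below is the conjugate gradient estimate quoted in
the first section.

\begin{theorem}\label{pow}
Let $\alpha>0$, $n\ge0$ and $k\ge1$. If $(\bS_i)\in\TM(\by)$ and
\begin{equation}\label{al}
r_i\le(i+1)^{-\alpha},\qquad i\ge0,
\end{equation}
then
\begin{align*}
\|\eh_k(\bS_n)-\bS\|&\le C\kappa\,((n+1)km)^{-\alpha/2},\\
\|\et_k(\bS_n)-\bS\|&\le C\kappa\,k^{-\alpha/2}m^{-\alpha},\\
\|\eb_k(\bS_n)-\bS\|&\le C\kappa\,(km)^{-\alpha}.
\end{align*}
Each of the first two orders is attained, up to a factor $c$, by a
componentwise totally monotonic sequence in $\mathbb R^2$ which satisfies
(\ref{al}) and depends on $(n,k)$. Every function of $S_n,\ldots,S_m$ has an
error at least $c(km)^{-\alpha}$ on some real totally monotonic sequence
satisfying (\ref{al}). The constants $c$ and $C$ depend only on $\alpha$.
\end{theorem}
\begin{proof}
{\it Upper bounds.} For $t>0$, taking $i=\lfloor1/(2t)\rfloor$ in (\ref{al})
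gives $\nu(\{1-x\le t\})\le2(2t)^\alpha$. Fix an integer $p>\alpha/2$.
Splitting at the points $1-x=2^jt$, $j\ge0$, we get
$\int\min\{1,t/(1-x)\}^{2p}d\nu\le Ct^\alpha$. Property \ref{up} with $L=3$
now gives
$$\lambda_k^{(n)}\le C(km)^{-\alpha}+2^{-k}(m/2)^{-\alpha}
\le C(km)^{-\alpha},$$
and Theorem \ref{comp} yields the three bounds.

\vskip 1mm
{\it Arbitrary methods.} Set $h=1/(km)$. We shall use the inequality
\begin{equation}\label{el}
t^\alpha e^{-ti/2}\le C(i+1)^{-\alpha},\qquad0<t\le1,\quad i\ge0 .
\end{equation}
Let $\sigma_+$ and $\sigma_-$ be the positive and negative parts of the
measure of Property \ref{rep} for $J=\{0\}\cup\{n,\ldots,m\}$. Their masses
are at most $e^{33}$. By (\ref{el}), for a small $c$, the two sequences
$1+ch^\alpha\int(x^i-1)\,d\sigma_\pm$ are totally monotonic and satisfy
(\ref{al}). They agree for $n\le i\le m$, and their limits differ by
$ch^\alpha$. So any estimate has an error at least $ch^\alpha/2$ on one of
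them.

\vskip 1mm
{\it The two topological transformations.} Let $a=1/(8(n+1))$ for the first
one and $a=1/(8m)$ for the second one. In both cases $a/h\ge k/8$. Call a
{\it rule} a family of $d$ distinct nodes $x_i=1-t_i\in[0,1)$ and
coefficients $c_i$ such that
$$\sum_ic_ix_i^nQ(x_i)=Q(1)\qquad\mbox{whenever }\deg Q<d .$$
Taking $Q=\prod_{j\ne i}(x-x_j)$ shows that $c_ix_i^n\ne0$ for every $i$.
Property \ref{rep} with $J=\{n,\ldots,n+k-2\}$ gives a rule with $k-1$ nodes
in $[0,e^{-h}]$ and $\sum|c_i|\le e^{33}$. (Fewer nodes are impossible,
since some $Q$ of degree at most $k-2$ would vanish at all of them and not
at $1$. For $k=1$ the rule is empty.)

A new node $\xi=1-t$, with $t\in[a,2a]$, can be inserted into a rule.
Applying the old rule to $(Q(x)-Q(\xi))/(x-\xi)$, we see that the
coefficients become
$$c_i'=c_i\,\frac t{t-t_i},\qquad
c_\xi'=\xi^{-n}\Big(1-\sum_ic_i'x_i^n\Big),$$
where $\xi^{-n}\le2$. Let $I=\{i:a/2\le t_i\le4a\}$. For $i\notin I$, we
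have $|c_i'|\le2|c_i|$. If the old rule has at most $k$ nodes, the points of
$[a,2a]$ at distance at least $a/(4k)$ from all the $t_i$ form a set of
length at least $a/2$. For each $i$, the mean of $t/|t-t_i|$ over this set
is at most $8\log(12k)$. Hence some choice of $t$ multiplies $1+\sum|c_i|$
by at most $C\log(12k)$.

After two such insertions, we have a rule with $k+1$ nodes for which
$$R:=\sum_{i\in I}|c_i|\le C\log^2(12k)\le C_1(a/h)^{\alpha/2},$$
where $C_1$ depends only on $\alpha$. Move the last inserted value $t$
towards the nearest other $t_i$ lying in $[a,2a]$; there is one, thanks to
the first insertion. Then $R$ varies continuously and tends to infinity. We
stop when $R=C_1(a/h)^{\alpha/2}$. The nodes with $i\notin I$ are still in
$[0,e^{-h}]$, and $\sum_{i\notin I}|c_i|\le4e^{33}$.

Let $\nu$ put at $x_i$ the mass $w_i=h^\alpha|c_i|$ if $i\notin I$, and
$w_i=a^\alpha|c_i|/R$ if $i\in I$. By (\ref{el}), its moments satisfy
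$$r_j\le4e^{33}h^\alpha e^{-hj}+a^\alpha e^{-aj/2}\le C_2(j+1)^{-\alpha}.$$
A polynomial of degree at most $k$ takes arbitrary values at the nodes. So
$P$ minimizes $\sum w_ix_i^nP(x_i)^2$ under the sole constraint
$\sum c_ix_i^nP(x_i)=1$. With $\lambda=\lambda_k^{(n)}$, this gives
$$P(x_i)=\frac{\lambda c_i}{w_i},\qquad
\frac1\lambda=\sum_i\frac{x_i^nc_i^2}{w_i}
\le4e^{33}h^{-\alpha}+R^2a^{-\alpha}\le Ch^{-\alpha}.$$
Consequently $\sum_{i\in I}w_i|P(x_i)|=\lambda R\ge c(ah)^{\alpha/2}$.

Finally, take
$\bS_j=C_2^{-1}\big(\int_{P>0}x^jd\nu,\ \int_{P<0}x^jd\nu\big)$. This
sequence satisfies (\ref{al}), its limit is $\mathbf 0$, and its polynomial
is $P$. We have
$$\|\eh_k(\bS_n)\|=C_2^{-1}\int x^n|P|\,d\nu,\qquad
\|\et_k(\bS_n)\|=C_2^{-1}\int x^{n+k}|P|\,d\nu .$$
For $i\in I$, we have $x_i^n\ge1/2$ with the first value of $a$, and
$x_i^{n+k}\ge1/2$ with the second one. In each case the error is at least
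$c(ah)^{\alpha/2}$, which is the order claimed.
\end{proof}

\section{Conclusions}

The table gathers what has been proved for the diagonals, for sequences of
$\TM(\by)$. It agrees with the numerical observation of \cite{brz} that
{\sc stea2} is often more accurate than {\sc stea1}.

\begin{center}
{\small
\begin{tabular}{|l|c|c|c|c|}
\hline
&$\bS_{n+2k}$&{\sc stea1}&{\sc stea2}&squared\\
\hline
worst convergence factor for $\rho<1$&$\rho^2$&$q$&$\rho q$&$q^2$\\
worst error under (\ref{al})&$k^{-\alpha}$&$k^{-\alpha}$&$k^{-3\alpha/2}$
&$k^{-2\alpha}$\\
accelerates every accelerable $\M(r)$&&no&yes&yes\\
\hline
\end{tabular}}
\end{center}

On the paths which violate (\ref{gr}), {\sc stea2} still accelerates every
class $\M(r)$ that any method accelerates, but we have not obtained an
explicit description of these classes.

\end{document}
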